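# A sharp $\varepsilon^{-3}$ bound for the proximal-projection bundle method with a constant proximal parameter, attained in six variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal-projection bundle method replaces a constrained proximal subproblem by an unconstrained one followed by a projection. We determine what this splitting costs in the worst case. Consider convex minimax problems with $L$-Lipschitz components on a convex set of diameter $D$, a fixed descent parameter, a constant proximal parameter $t$, and no bundle resets. For small $\varepsilon/(LD)$, the worst-case number of iterations needed for accuracy $\varepsilon$ has the exact order $L^2D^4/(t\varepsilon^3)+tL^2/\varepsilon$. When $t\varepsilon/D^2$ is also small, this order is attained by a maximum of seven affine functions, depending on $\varepsilon$, over a cube in $\mathbb R^6$. The example applies to the partial bundle method of Tang, Jian and Li under every rule for selecting components, provided its stopping tolerance $\eta$ is at most $\varepsilon/D$. With a suitable initialization it also applies when the model of the objective is exact. For fixed $L$, $D$ and $t$, the unsplit method solves the same problems in $O(1/\varepsilon)$ iterations.

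*2020 Mathematics Subject Classification.* 90C47, 90C25, 90C60.

*Key words and phrases.* Minimax problem, partial bundle method, proximal-projection, alternating linearization, descent test, worst-case complexity.

## 1. Introduction

This paper concerns the problem

$$f^*=\min\{f(x):x\in C\},\qquad f=\max_{i\in I}f_i,\tag{1}$$

where $I$ has $m$ elements, each $f_i:\mathbb R^n\to\mathbb R$ is convex, and $C$ is nonempty, closed and convex. Given a lower model $\check f^k$ of $f$ and a stability center $x^k$, a proximal bundle method finds its next trial point by solving

$$\min\Big\{\check f^k(x)+\tfrac1{2t}\|x-x^k\|^2:\ x\in C\Big\}.\tag{2}$$

Kiwiel [9, 11] split (2) into an unconstrained subproblem, in which the indicator function of $C$ is linearized, and one projection onto $C$. Tang, Jian and Li [18] combined this idea with the partial cutting planes of Gaudioso et al. [7], so that a null step needs only one component that fails the descent test. They proved global convergence, but no bound on the total number of iterations.

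When $\check f^k=f$, the iteration is the alternating linearization method of Kiwiel, Rosa and Ruszczyński [12]. As Lin et al. [15] explain, it becomes Douglas–Rachford splitting if every trial point is accepted.

For the unsplit method, Kiwiel [10] proved an $O(\varepsilon^{-3})$ iteration bound. Díaz and Grimmer [4] extended this analysis and obtained optimal rates with other proximal parameters, while Liang and Monteiro [13] obtained them by changing the descent test. Recent refinements under smoothness or growth assumptions are given in [14, 16].

For split methods, Goldfarb et al. [8] obtained rates under smoothness assumptions, without the test of [12]. Du et al. [6] kept a descent test and proved an $O(\varepsilon^{-1}\ln\varepsilon^{-1})$ bound under a strong convexity assumption. Averages of Douglas–Rachford iterates need $O(1/\varepsilon)$ iterations when one of the two functions is Lipschitz [2]. We know of no published matching bounds for the split method with a descent test on general convex problems.

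We ask how many iterations can be lost by splitting (2). Linear minimax problems with few components isolate this question. On such problems the bundle soon contains all the information there is, and the unsplit method makes at most $m$ null steps. The classical lower bounds [17] do not apply, since they require the dimension to grow. One might therefore expect a rate close to that of Douglas–Rachford splitting.

This expectation is false. For a fixed descent parameter, a constant $t$, no bundle resets and small $\varepsilon/(LD)$, we show that the worst-case number of iterations has the order

$$\frac{L^2D^4}{t\varepsilon^3}+\frac{tL^2}{\varepsilon}.\tag{3}$$

Here $L$ is a Lipschitz constant of the components and $D$ bounds the diameter of $C$. The lower bound needs at most seven affine functions on a cube of dimension at most six, with data depending on $L,D,t,\varepsilon$ and the descent parameter. It persists when the model is exact. Thus, for this method, very small linear programs are as hard as arbitrary Lipschitz convex problems in any dimension.

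The cause is an oscillation sustained by the descent test itself. In our example the test accepts a point after $q,q,11q,q,q,11q,\dots$ iterations, where $q$ is of order $(LD/\varepsilon)^2$. This uneven rhythm cancels the damping of the splitting iteration. Two coordinates of the center run around a hexagon, and the multiplier of the constraint never settles. The construction is the main contribution of the paper. The upper bound adapts the arguments of [10, 4], using the monotonicity of subproblem values from [11, 18].

Section 2 states the algorithm. Sections 3 and 4 prove the upper and lower bounds. Section 5 compares the method with its two nearest relatives, and Section 6 concludes.

## 2. The algorithm

The following assumption holds throughout.

**Assumption 1.** Each $f_i$ is convex and $L$-Lipschitz on $\mathbb R^n$, and $C$ has diameter at most $D$.

A *model* is a finite convex function that is bounded above by $f$. A *linearization* of a convex function at $y$ is an affine minorant that is exact at $y$. We write $P_C$ for the projection onto $C$ and $N_C$ for the normal cone.

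**Algorithm 2.1** (Proximal-projection method with a constant parameter).

**Step 0. Initialization.** Choose $t>0$, $\alpha\in(0,1)$, $x^1=y^1\in C$, and $p_C^0\in N_C(x^1)$ with $\|p_C^0\|\le L$. Choose a linearization $h^1$ of $f$ at $x^1$ and a model $\check f^1\ge h^1$. Set $k=1$.

**Step 1. Proximal point.** Compute

$$z^{k+1}=\arg\min\Big\{\check f^k(\cdot)+\langle p_C^{k-1},\cdot\rangle+\tfrac1{2t}\|\cdot-x^k\|^2\Big\},$$

$$p_f^k=\tfrac1t(x^k-z^{k+1})-p_C^{k-1},\qquad \bar f^k=\check f^k(z^{k+1})+\langle p_f^k,\cdot-z^{k+1}\rangle .$$

**Step 2. Projection.** Compute

$$y^{k+1}=P_C(x^k-tp_f^k),\quad p_C^k=\tfrac1t(x^k-y^{k+1})-p_f^k,\quad v_k=\bar f^k(y^{k+1})-f(x^k).$$

**Step 3. Descent test.** If some $i\in I$ satisfies

$$f_i(y^{k+1})-f(x^k)>\alpha v_k,\tag{4}$$

choose any such $i$ and a linearization $h^{k+1}$ of $f_i$ at $y^{k+1}$, and set $x^{k+1}=x^k$ (null step). Otherwise choose a linearization $h^{k+1}$ of $f$ at $y^{k+1}$, and set $x^{k+1}=y^{k+1}$ (descent step).

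**Step 4. Model update.** Choose a model $\check f^{k+1}\ge h^{k+1}$, which after a null step must also satisfy $\check f^{k+1}\ge\bar f^k$. Increase $k$ by one and go to Step 1.

We denote by $N(\varepsilon)$ the number of indices $k$ with $f(x^k)-f^*>\varepsilon$.

**Remark 1.**

- *Version (B)* takes $p_C^0=0$ and $\check f^k=\max\{h^1,\dots,h^k\}$. Algorithm 2.1 of [18] additionally stops, or resets the bundle and reduces $t$, when $\|x^k-y^{k+1}\|/t\le\eta$. Until this first happens, it coincides with version (B). Choosing a maximal component in (4) gives the method with complete evaluations.
- *Version (E)* takes $\check f^k=f$ for all $k$. This is alternating linearization [12] for $f$ and the indicator of $C$, with a constant parameter and the test made after the projection.
- The optimality conditions give $p_f^k\in\partial\check f^k(z^{k+1})$ and $p_C^k\in N_C(y^{k+1})$. Hence $\bar f^k\le f$, which forces $\|p_f^k\|\le L$. Also $t\|p_C^k\|=\operatorname{dist}(x^k-tp_f^k,C)\le tL$.

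## 3. An upper bound

Put

$$\phi_k=\bar f^k(y^{k+1})+\tfrac1{2t}\|y^{k+1}-x^k\|^2,\qquad \Delta_k=f(x^k)-\phi_k,\qquad \psi(e)=\min\Big\{\frac e2,\frac{te^2}{2D^2}\Big\}.$$

**Lemma 3.1.** *Let $x$ be a stability center with $e=f(x)-f^*>0$. At most $8tL^2/((1-\alpha)^2\psi(e))$ iterations use this center, and the descent step that leaves it reduces $f$ by at least $\alpha\psi(e)$.*

*Proof.* Let $x^k=x$. The number $\phi_k$ is the minimum over $C$ of $\bar f^k+\|\cdot-x\|^2/(2t)$. Evaluate this function at $x+\theta(x^*-x)$, where $x^*$ solves (1) and $\theta=\min\{1,te/D^2\}$. Since $\bar f^k\le f$, we get

$$-v_k\ge\Delta_k\ge\psi(e).\tag{5}$$

This proves the assertion about the descent step.

Let $\bar\delta^{k}=\langle p_C^{k},\cdot-y^{k+1}\rangle$, which is nonpositive on $C$. For every affine $h\le\check f^k$,

$$\phi_k\ge\min\Big\{\bar f^k+\bar\delta^{k-1}+\tfrac1{2t}\|\cdot-x\|^2\Big\}\ge\min\Big\{h+\bar\delta^{k-1}+\tfrac1{2t}\|\cdot-x\|^2\Big\},\tag{6}$$

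with both minima over $\mathbb R^n$. Indeed, the first is attained at $z^{k+1}$, where $\bar f^k=\check f^k\ge h$. At the first iteration with center $x$ we have $y^k=x$. Taking $h=h^k$ in (6) then gives $\Delta_k\le2tL^2$.

Suppose that iteration $k$ is a null step. By Step 2,

$$\bar f^k+\bar\delta^k+\tfrac1{2t}\|\cdot-x\|^2=\phi_k+\tfrac1{2t}\|\cdot-y^{k+1}\|^2.$$

The affine function $h^{k+1}-\bar f^k$ has slope at most $2L$. By (4) and (5), its value at $y^{k+1}$ exceeds $(1-\alpha)\Delta_k$. Applying (6) at iteration $k+1$ to $h=(1-\theta)\bar f^k+\theta h^{k+1}$ yields

$$\Delta_{k+1}\le\Delta_k-\theta(1-\alpha)\Delta_k+2tL^2\theta^2\qquad(0\le\theta\le1).$$

In particular $\Delta_k\le2tL^2$ at all iterations with center $x$, so we may take $\theta=(1-\alpha)\Delta_k/(4tL^2)$. With $\nu=(1-\alpha)^2/(8tL^2)$ this gives $\Delta_{k+1}\le\Delta_k-\nu\Delta_k^2$, and hence $1/\Delta_{k+1}\ge1/\Delta_k+\nu$. At the $l$-th iteration with center $x$ we therefore have $l\nu\le1/\Delta_k\le1/\psi(e)$. ∎

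**Theorem 3.2.** *Under Assumption 1, every run of Algorithm 2.1 satisfies*

$$N(\varepsilon)\le\frac{128}{\alpha(1-\alpha)^2}\Big(\frac{L^2D^4}{t\varepsilon^3}+\frac{tL^2}{\varepsilon}\Big)\qquad(\varepsilon>0).$$

*Proof.* By Lemma 3.1, the number of centers whose error lies in $(E,2E]$ is at most

$$1+\frac{E}{\alpha\psi(E)}\le\frac{2E}{\alpha\psi(E)}.\tag{7}$$

The number of iterations using these centers is therefore at most

$$\frac{16tL^2E}{\alpha(1-\alpha)^2\psi(E)^2}\le\frac{64tL^2}{\alpha(1-\alpha)^2}\Big(\frac1E+\frac{D^4}{t^2E^3}\Big).$$

Sum over $E=2^j\varepsilon$, $j\ge0$. ∎

## 4. A matching lower bound

The construction has three parts. We first find a periodic solution of a planar recursion. We then design a problem on which the descent test makes the centers follow this solution. Finally we show that the standard initialization reaches it.

**Lemma 4.1.** *Let $n_j=11$ if $3\mid j$, and $n_j=1$ otherwise. There exist a matrix $M=\operatorname{diag}(b_1,b_2)$ with $1.2<b_1<b_2<1.38$, sequences $U_j,a_j\in\mathbb R^2$ $(j\in\mathbb Z)$ of period 6, and $c_0>0$ such that*

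*(a) $U_{j+3}=-U_j$, $\|U_j\|_\infty\le1$ and $2U_{j-1}-U_{j-2}=M^{n_j}U_j$;*

*(b) $\langle a_j,U_j\rangle=1>\langle a_i,U_j\rangle$ whenever $i\not\equiv j\pmod 6$;*

*(c) $\langle a_j,M^\tau U_j-U_j\rangle\ge c_0\tau$ for $0\le\tau\le n_j$;*

*(d) the origin is an interior point of $\operatorname{conv}\{a_1,a_2,a_5\}$.*

*Proof.* Let $\chi(b)=b^{11}(2-b^2)-(9-4b)$. To two decimals, its values at $1.20,\ 1.21,\ 1.37,\ 1.38$ are $-0.04,\ 0.20,\ 0.41,\ -0.18$. Choose roots $b_1\in(1.20,1.21)$ and $b_2\in(1.37,1.38)$. Define

$$U_1=\Big(\frac{2b_l-1}{4-b_l}\Big)_{l=1,2},\qquad U_2=(1,1),\qquad U_3=\Big(\frac{2-b_l^2}{4-b_l}\Big)_{l=1,2},$$

and extend by $U_{j+3}=-U_j$. Substitution gives $U_2-2U_3=MU_1$ and $2U_1+U_3=MU_2$. The equations $\chi(b_l)=0$ give $2U_2-U_1=M^{11}U_3$. Both fractions are monotone in $b_l$ on $[1,1.4]$, so

$$U_1\in[0.50,0.51]\times[0.66,0.68],\qquad U_3\in[0.19,0.20]\times[0.03,0.05].$$

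This proves (a).

Let

$$d_1=-d_4=(-9,10),\quad d_3=-d_6=(11,-10),\quad d_2=(1,0),\quad d_5=(0,-1),$$

and put $a_j=d_j/\langle d_j,U_j\rangle$. The above ranges give the following inner products.

| | $U_1$ | $U_2$ | $U_3$ |
|---|---|---|---|
| $d_1$ | $[2.01,\,2.30]$ | $1$ | $[-1.50,\,-1.21]$ |
| $d_2$ | $[0.50,\,0.51]$ | $1$ | $[0.19,\,0.20]$ |
| $d_3$ | $[-1.30,\,-0.99]$ | $1$ | $[1.59,\,1.90]$ |
| $d_5$ | $[-0.68,\,-0.66]$ | $-1$ | $[-0.05,\,-0.03]$ |

The table proves (b). Since $d_1+9d_2+10d_5=0$, (d) holds as well.

For (c), let $g_j(\tau)=\langle d_j,M^\tau U_j\rangle$. We have $g_2=b_1^\tau$, $g_5=b_2^\tau$, $g_4=g_1$ and $g_6=g_3$. Since $b_2>b_1$,

$$g_1'(\tau)\ge b_1^\tau(\ln b_1)\langle d_1,U_1\rangle\ge2\ln b_1.$$

Finally, as a function of $\theta=b_1^\tau$, $g_3$ is a linear function minus a positive multiple of $\theta^{\ln b_2/\ln b_1}$. It is therefore concave in $\theta$. Moreover,

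$$g_3(11)=\langle d_3,2U_2-U_1\rangle\ge2.99>g_3(0).$$

Thus, on $[0,11]$, $g_3(\tau)-g_3(0)$ is at least a positive constant times $b_1^\tau-1\ge\tau\ln b_1$. ∎

Fix $\alpha\in(0,1)$ and put

$$e_j=\alpha\sum_{i\ge0}(1-\alpha)^i\langle U_{j-i-1}-U_{j-i},U_{j-i}\rangle.$$

This sequence has period 6 and satisfies $|e_j|\le4$ and

$$e_j=(1-\alpha)e_{j-1}+\alpha\langle U_{j-1}-U_j,U_j\rangle.\tag{8}$$

For $S>4$ define

$$G_j=(S+e_j)a_j,\qquad \sigma(u)=\max_{1\le j\le6}\langle G_j,u\rangle,\qquad \gamma=\sqrt{\alpha S/(1-\alpha)},$$

$$\Psi(u,\xi)=\sigma(\xi)-\alpha\langle u-\xi,\xi\rangle-(1-\alpha)\big(\sigma(u)+\gamma^2\big).$$

The sign of $\Psi$ will decide the descent test.

**Lemma 4.2.** *If $S$ is sufficiently large, then*

*(a) the maximum defining $\sigma(U_j)$ is attained only by the index $j$ (mod 6);*

*(b) the triangle $T=\operatorname{conv}\{G_1,G_2,G_5\}$ contains the disc of radius 6 about the origin, and in particular $\sigma\ge0$;*

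*(c) $\Psi(U_{j-1},M^\tau U_j)$ is zero for $\tau=0$ and positive for $0<\tau\le n_j$.*

*Proof.* Since $G_j/S\to a_j$, parts (a) and (b) follow from Lemma 4.1(b),(d). Hence $\sigma(U_j)=S+e_j$. Together with (8) and $(1-\alpha)\gamma^2=\alpha S$, this gives $\Psi(U_{j-1},U_j)=0$.

The functions $\tau\mapsto\langle U_{j-1}-M^\tau U_j,M^\tau U_j\rangle$ have a common Lipschitz constant $K_0$ on $[0,11]$, independent of $S$. By Lemma 4.1(c),

$$\Psi(U_{j-1},M^\tau U_j)\ge\langle G_j,M^\tau U_j-U_j\rangle-K_0\tau\ge\big((S-4)c_0-K_0\big)\tau$$

for $0\le\tau\le n_j$. ∎

Fix such an $S$. By Lemma 4.2(a), we can also fix $\beta,\rho\in(0,1)$ with the following property. Within distance $2\rho$ of the points

$$U_5+2\beta U_1,\qquad \beta U_1,\qquad U_2,\tag{9}$$

the maximum defining $\sigma$ is attained only by the index $5$, $1$, $2$, respectively. With $\mu=\beta U_1-U_2$, the points (9) are $U_2+2\mu$, $U_2+\mu$ and $U_2$. Note that $\|\mu\|\le2$.

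We now define the problem. Its parameters are an integer $q\ge1$, numbers $A\ge8$ and $H\ge6$, and a vector $\lambda_0\in\mathbb R^2$ with $\|\lambda_0\|\le2$. Put

$$\Lambda=(M^{1/q}-\mathrm{Id})^{-1/2},\qquad B=\max_j\|\Lambda G_j\|,\qquad \mathbf 1=(1,1).$$

Since $(\ln b)/q\le b^{1/q}-1\le(b-1)/q$, the diagonal entries of $\Lambda$ lie in $[\sqrt q,\sqrt{6q}]$. Also $B\mathbf 1+\Lambda\lambda\ge0$ for every $\lambda\in T$.

For $x=(r,s,u,w)\in\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb R^2$, let

$$\begin{aligned}
\ell(x)&=\gamma r+(A-1)s+B\langle\mathbf 1,w\rangle,\\
f_j(x)&=\ell(x)+\langle G_j,u+\Lambda w\rangle\qquad(j=1,\dots,6),\\
f_0(x)&=\ell(x)+\langle\mu,u\rangle+\langle\lambda_0,\Lambda w\rangle+s-9A/4,\\
C&=[0,H]^2\times[-H/2,H/2]^2\times[0,H]^2.
\end{aligned}\tag{10}$$

On $C$ we have $f\ge\gamma r$, and $f(0)=0$. Hence $f^*=0$. The variable $s$ and the component $f_0$ serve only to start the oscillation.

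We say that iteration $k$ *starts in state* $(r,u,\lambda)$ if

$$x^k=(r,0,u,0),\qquad p_C^{k-1}=(0,\pi,0,-B\mathbf 1-\Lambda\lambda)\quad\text{for some }\pi\in[-A,0].$$

**Lemma 4.3.** *Apply Algorithm 2.1 with $t=1$ to (10). Suppose that an iteration starts in state $(r,U_{j-1},U_{j-2}-U_{j-1})$ with $\gamma\le r\le H$, and that from this iteration on all models majorize $f_1,f_2,f_5$. Then the algorithm makes $n_jq-1$ null steps followed by a descent step, and reaches state $(r-\gamma,U_j,U_{j-1}-U_j)$. All these trial points have first coordinate $r-\gamma$.*

*Proof.* Write $u=U_{j-1}$. Consider an iteration $k$ that starts in a state $(r,u,\lambda^-)$ with

$$u-\lambda^-=M^{\tau+1/q}U_j,\qquad 0\le\tau\le n_j-1/q.$$

By Lemma 4.1(a), the first iteration has this form with $\tau=n_j-1/q$.

Put $\xi=M^\tau U_j$ and $\lambda=u-\xi$. Then $\|\xi\|_\infty\le\|M^{n_j}U_j\|_\infty\le3$, so $\|\lambda\|<6$ and $\lambda\in T$. Also $\lambda-\lambda^-=\Lambda^{-2}\xi$. Define

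$$p=(\gamma,\ A-1,\ \lambda,\ B\mathbf 1+\Lambda\lambda),$$

$$z=x^k-p-p_C^{k-1}=(r-\gamma,\ 1-A-\pi,\ \xi,\ -\Lambda^{-1}\xi).$$

The linear function $\langle p,\cdot\rangle$ is a convex combination of $f_1,f_2,f_5$, so $\langle p,\cdot\rangle\le\check f^k\le f$. At $z$, the functions $f_1,\dots,f_6$ all equal $\ell(z)$, while

$$f_0(z)-\ell(z)\le\langle\mu-\lambda_0,\xi\rangle+1-9A/4\le12\sqrt2+1-18<0.$$

Hence $\langle p,z\rangle=\check f^k(z)=f(z)$, and $p\in\partial\check f^k(z)$. This is the optimality condition in Step 1. Consequently $z^{k+1}=z$ and $\bar f^k=\langle p,\cdot\rangle$. Step 2 gives

$$y^{k+1}=(r-\gamma,0,\xi,0),\qquad p_C^k=(0,1-A,0,-B\mathbf 1-\Lambda\lambda).$$

The component $f_0$ is also below $\ell$ at $x^k$ and $y^{k+1}$. Therefore

$$f(x^k)=\gamma r+\sigma(u),\quad f(y^{k+1})=\gamma r-\gamma^2+\sigma(\xi),\quad \bar f^k(y^{k+1})=\gamma r-\gamma^2+\langle u-\xi,\xi\rangle,$$

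and so

$$f(y^{k+1})-f(x^k)-\alpha v_k=\Psi(u,\xi).$$

Now apply Lemma 4.2(c). If $\tau>0$, the step is null, and the next iteration has the same form with $\tau$ reduced by $1/q$. If $\tau=0$, it is a descent step and leads to the stated state. ∎

**Lemma 4.4.** *There are $A,q_0,H_0$, depending only on $\alpha$, with the following property. For all $q\ge q_0$ and $H\ge H_0$, one can choose $\lambda_0$ and $x^1$ so that version (B), applied to (10) with $t=1$, begins with three descent steps, each reducing $r$ by $\gamma$. Its fourth iteration starts in state $(H-3\gamma,U_2,U_1-U_2)$, with $\check f^4=\max\{f_0,f_5,f_1,f_2\}$.*

*Proof.* Let $\Omega\subset\mathbb R^4$ be the closed ball of radius $\rho$ about $o=(U_2+3\mu,\ U_1-U_2)$. For $(u^1,\lambda_0)\in\Omega$ we have $\|\lambda_0\|\le2$. Set $x^1=(H,5A/2,u^1,0)$ and $p_C^0=0$.

Perform Steps 1 and 2 three times with the prescribed models

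$$f_0,\qquad\max\{f_0,f_5\},\qquad\max\{f_0,f_5,f_1\},$$

accepting each trial point. We show that this is the run of version (B), and then choose $(u^1,\lambda_0)$.

*The form of the iterates.* For $k=1,2,3$, the aggregate is a convex combination of the components in the model:

$$\bar f^k=(1-\omega_k)f_0+\omega_k\big(\ell+\langle\hat G_k,u+\Lambda w\rangle\big).$$

Here $\omega_k\in[0,1]$, $\omega_1=0$, and $\hat G_k$ lies on the edge $[G_5,G_1]$ of $T$. Thus

$$p_f^k=\big(\gamma,\ A-\omega_k,\ \mu+\omega_k(\hat G_k-\mu),\ B\mathbf 1+\Lambda\lambda^k\big),\qquad \lambda^k=\lambda_0+\omega_k(\hat G_k-\lambda_0)\in T.$$

The $u$-parts of all points involved are bounded independently of $A,q,H$. If $H$ is large in terms of $A$ and $\alpha$, then $x^1\in C$ and the projections do not alter the $r$- and $u$-parts. All trial points have $w=0$, and the $w$-part of $p_C^k$ is $-B\mathbf 1-\Lambda\lambda^k$. The $s$-coordinates of $y^2,y^3,y^4$ are $3A/2$, $A/2+\omega_2$ and $0$. The $s$-coordinate of each $p_C^k$ lies in $[-A,0]$.

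*The tests.* Each step reduces $\ell$ by some amount $d\ge A(A-1)/2$. At $x^1,y^2,y^3,y^4$, every component differs from $\ell$ by $O(A)$, uniformly in $q$, $H$ and $\Omega$. Hence

$$f(y^{k+1})-f(x^k)-\alpha v_k\le-(1-\alpha)d+O(A)<0$$

for large $A$. The term $s-9A/4$ equals $A/4$ at $x^1$ and is at most $-3A/4$ at the three trial points. So, for large $A$, $f_0$ is the only active component at $x^1$ and is inactive at $y^2,y^3,y^4$. Fix such an $A$.

*The cuts.* For $k=2,3$, the $w$-part of $z^{k+1}$ is $-\Lambda(\lambda^k-\lambda^{k-1})$. Its $s$- and $u$-parts are bounded uniformly in $q$, $H$ and $\Omega$. The inequality $\bar f^k(z^{k+1})\ge f_0(z^{k+1})$ therefore implies

$$\langle\Lambda(\lambda^k-\lambda_0),\Lambda(\lambda^k-\lambda^{k-1})\rangle\le K,$$

with $K$ depending only on $\alpha$. For $\zeta_k=\|\Lambda(\lambda^k-\lambda_0)\|$, this gives $\zeta_k^2\le\zeta_k\zeta_{k-1}+K$. Since $\zeta_1=0$, both $\zeta_2$ and $\zeta_3$ are uniformly bounded. Lemma 4.2(b) gives $\|\hat G_k-\lambda_0\|\ge4$, so

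$$\omega_k\le\|\lambda^k-\lambda_0\|\le\zeta_k/\sqrt q=O(q^{-1/2}).\tag{11}$$

It follows that the $u$-part $u^{k+1}$ of $y^{k+1}$ equals $u^1-k\mu+O(q^{-1/2})$. For large $q$, these three vectors lie within $2\rho$ of the respective points (9). Thus $f_5,f_1,f_2$ are the only active components at $y^2,y^3,y^4$, respectively. This forces $(h^1,h^2,h^3,h^4)=(f_0,f_5,f_1,f_2)$, and the prescribed run is that of version (B).

*The final state.* The map $\Phi(u^1,\lambda_0)=(u^4+3\mu,\lambda^3)$ is continuous on $\Omega$, because proximal points and projections depend continuously on the data. By (11), it is within $\rho$ of the identity for large $q$. Hence $\theta\mapsto o+\theta-\Phi(\theta)$ maps $\Omega$ into itself. Brouwer's theorem gives a point with $\Phi(\theta)=o$, that is, $u^4=U_2$ and $\lambda^3=U_1-U_2$. ∎

We can now prove the main result.

**Theorem 4.5.** *For each $\alpha\in(0,1)$ there is $c>0$ with the following property. Let $L,D,t>0$ and $0<\varepsilon\le c\min\{LD,D^2/t\}$. There are a cube $C\subset\mathbb R^6$ and seven affine functions satisfying Assumption 1 for which*

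$$N(\varepsilon)\ge c\,\frac{L^2D^4}{t\varepsilon^3}\tag{12}$$

*holds in each of the following cases:*

*(i) version (B), from a suitable $x^1$, whatever indices are chosen in (4);*

*(ii) Algorithm 2.1 of [18] with initial proximal parameter $t$ and $\eta\le\varepsilon/D$, from the same $x^1$, whatever indices are chosen;*

*(iii) version (E), from a suitable pair $(x^1,p_C^0)$.*

*Proof.* First let $t=1$ and take the problem of Lemma 4.4, increasing $H_0$ so that $H_0\ge12\gamma$. Its components are $c_1\sqrt q$-Lipschitz, where $c_1$ depends only on $\alpha$.

From the fourth iteration on, Lemma 4.3 applies successively to all integers $j$ with $3\le j\le H/(2\gamma)$. There are at least $H/(4\gamma)$ of them. For each, the algorithm spends at least $q$ iterations at a center with $r=H-j\gamma\ge H/2$. So at least the first $qH/(4\gamma)$ iterations satisfy

$$f(x^k)-f^*\ge\gamma H/2,\qquad\|x^k-y^{k+1}\|\ge\gamma.\tag{13}$$

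By Lemma 4.3, the same holds for version (E) started from $(x^4,p_C^3)$.

For general $t$, replace $C$ by $\kappa C$ and $f_i$ by $(\kappa^2/t)f_i(\cdot/\kappa)$. The points generated with parameter $t$ are then $\kappa$ times those above, and the tests have the same outcomes. Choose

$$\kappa=\frac{12t\varepsilon}{\gamma D},\qquad H=\frac{D}{3\kappa}=\frac{\gamma D^2}{36t\varepsilon},\qquad q=\Big\lfloor\Big(\frac{\gamma LD}{12c_1\varepsilon}\Big)^2\Big\rfloor .$$

If $c$ is small, then $H\ge H_0$ and $q\ge q_0$. The new cube has diameter $\sqrt6D/3<D$, and the new components are $L$-Lipschitz. The inequalities (13) become

$$f(x^k)-f^*\ge2\varepsilon,\qquad\|x^k-y^{k+1}\|/t\ge12\varepsilon/D.$$

They hold for at least $qD^2/(144t\varepsilon)$ iterations. After decreasing $c$, the first inequality proves (i) and (iii). The second shows that the method of [18] neither stops nor resets during these iterations, which proves (ii). ∎

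**Remark 2.**

- In version (B), the descent steps to $U_3,U_4,U_6$ supply any components that are still missing. The model then equals $f$, and the slow behavior continues.
- The unequal phase lengths matter. With equal lengths, each coordinate would obey $bU_j=2U_{j-1}-U_{j-2}$ for some $b>1$. The characteristic roots have modulus $b^{-1/2}$, so the oscillation would die out.
- The descent steps in Lemma 4.3 pass the test with equality. Increasing $\gamma$ slightly, with the $G_j$ fixed, makes the tests strict and leaves their outcomes unchanged.

The second term of (3) has a simpler cause. It comes from one long stall, similar to the stalling of Dykstra's algorithm studied in [1].

**Lemma 4.6.** *Let $0<\varepsilon\le\min\{LD/36,\ tL^2/288\}$. There is a problem with two affine components on a square, satisfying Assumption 1, on which versions (B) and (E), suitably initialized, have $N(\varepsilon)\ge tL^2/(72\varepsilon)$.*

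*Proof.* Put $R=\min\{D/3,\sqrt{t\varepsilon/2}\}$, $a=2\varepsilon/R$ and $b=L/3$. The hypotheses give $a\le b/2$. Let

$$C=[-R,R]\times[0,2R],\qquad f_\pm(u,w)=\pm(au+bw)+bw,\qquad x^1=(R,0).$$

Then $f(x^1)=2\varepsilon$ and $f^*=0$. Write $p_f^k=\lambda_k(a,b)+(0,b)$ with $|\lambda_k|\le1$. When the model is exact, $\lambda_k<1$ implies $\langle(a,b),z^{k+1}\rangle\le0$.

In version (B), $\lambda_1=1$. In version (E), take $p_C^0=(0,-2b)$. Then

$$\langle(a,b),z^2\rangle=2\varepsilon-t\lambda_1a^2+tb^2(1-\lambda_1),$$

so $\lambda_1\ge1-a^2/b^2\ge3/4$.

Suppose that $x^k=x^1$ and $\lambda_k\ge1/2$. Since $t\lambda_ka\ge2R$, we have $y^{k+1}=(-R,0)$ and $v_k=-2\varepsilon(1+\lambda_k)$. Thus $f_-$ satisfies (4) and $f_+$ does not. The step is null, and the next model is exact. Moreover,

$$z^{k+2}=y^{k+1}+t(\lambda_k-\lambda_{k+1})(a,b).$$

Taking the inner product with $(a,b)$ shows that $\lambda_k-\lambda_{k+1}\le2\varepsilon/(tb^2)=18\varepsilon/(tL^2)$. Hence every iteration $k\le1+tL^2/(72\varepsilon)$ is a null step. ∎

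**Theorem 4.7.** *For each $\alpha\in(0,1)$ there is $c>0$ such that the following holds for all $L,D,t>0$ and $0<\varepsilon\le cLD$. For each of the versions (B) and (E), the supremum of $N(\varepsilon)$ over all problems satisfying Assumption 1 and all runs lies between two positive multiples of (3). The multiples depend only on $\alpha$. The same is true if the problems are restricted to at most seven affine components on a cube of dimension at most six.*

*Proof.* The upper bound is Theorem 3.2. Take $c\le1/288$ as in Theorem 4.5. If $t\varepsilon\le cD^2$, the first term of (3) is the larger one, and Theorem 4.5 applies. Otherwise the first term is at most $c^{-2}$ times the second, and $tL^2/\varepsilon>cL^2D^2/\varepsilon^2\ge1/c$. Lemma 4.6 then applies. ∎

In particular, the best constant $t$ gives the order $(LD/\varepsilon)^2$. This is the order guaranteed by the projected subgradient method, which uses no model at all.

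## 5. Comparisons

The order $\varepsilon^{-3}$ on these examples requires both the splitting and the descent test. The next two estimates are standard in substance (see [4] and [2], respectively). We include short proofs in the present notation.

**Proposition 5.1.** *Let Assumption 1 hold and let $0<\varepsilon<LD$.*

*(i) Suppose that the components are affine. Modify version (B) by letting $y^{k+1}$ solve (2) and setting $v_k=\check f^k(y^{k+1})-f(x^k)$. Then*

$$N(\varepsilon)\le m+\frac4\alpha\Big(\Big\lceil\log_2\frac{LD}\varepsilon\Big\rceil+\frac{2D^2}{t\varepsilon}\Big).$$

*(ii) Modify version (E) by accepting every trial point. Then the mean $\bar y$ of $y^2,\dots,y^{N+1}$ satisfies*

$$f(\bar y)-f^*\le\frac{D^2/t+5tL^2}{2N}.$$

*Proof.* (i) A component already in the model cannot satisfy (4), since $v_k\le0$. So there are at most $m$ null steps. The proof of (5) still gives $-v_k\ge\psi(e)$, so (7) bounds the number of centers with error in $(E,2E]$. Sum (7) over $E=2^j\varepsilon<LD$.

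(ii) Steps 1 and 2 give $z^{k+1}-y^{k+1}=t(p_C^k-p_C^{k-1})$. Substituting this into the definition of $\phi_k$ yields

$$\phi_k=f(z^{k+1})+\tfrac1{2t}\|z^{k+1}-x^k\|^2+\tfrac t2\big(\|p_C^k\|^2-\|p_C^{k-1}\|^2\big).$$

For a solution $x^*$, strong convexity of the projection subproblem gives

$$\phi_k\le f^*+\tfrac1{2t}\big(\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2\big).$$

Summing shows that the mean $\bar z$ of $z^2,\dots,z^{N+1}$ satisfies $f(\bar z)-f^*\le(D^2/t+tL^2)/(2N)$. Finally, $\|\bar z-\bar y\|\le2tL/N$. ∎

Fix $\alpha,L,D,t$ and let $\varepsilon\to0$. On the problems of Theorem 4.5, the iteration counts are as follows.

| Subproblem | Descent test | Iterations |
|---|---|---|
| (2), solved exactly | yes | $O(\varepsilon^{-1})$ |
| split, exact model, averaged output | no | $O(\varepsilon^{-1})$ |
| split, cutting-plane or exact model | yes | $\Theta(\varepsilon^{-3})$ |

The length of a single phase has a classical explanation. The null steps in Lemma 4.3 contract like alternating projections between subspaces at a small angle [3], here of order $\varepsilon/(LD)$. One would hope that carrying $p_C^k$ over to the next center makes this a one-time cost. In the example it is paid again at each of the order $D^2/(t\varepsilon)$ centers. Thus the practice of bounding the null steps separately at each center and adding the results, as in [10, 5, 4] and Section 3, loses only a constant factor for this method.

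## 6. Conclusions

For a fixed descent parameter, a constant proximal parameter and no bundle resets, the proximal-projection method has worst-case complexity of order (3) when $\varepsilon/(LD)$ is small. Linear minimax problems with at most six variables and seven components attain this order. Neither the choice of violated components nor an exact model improves it. When $t\varepsilon/D^2$ is also small and $\eta\le\varepsilon/D$, the lower bound holds for the method of [18] as published, because its resets are never triggered.

Our upper bound does not cover iterations after a reset, and our lower bound does not cover general adaptive rules for $t$. The hard problem also depends on $\varepsilon$. It remains to determine whether a single finite-dimensional problem can exhibit the exponent 3, and what the smallest dimension in Theorem 4.5 is.
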